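# A Short Proof of Linear Convergence for Asynchronous Federated Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Abdulah, Sun, and Genton fit low-rank spatial models to distributed data with an asynchronous algorithm that minimizes exactly over one block of parameters and takes a damped Newton step in another. Their main theorem gives linear convergence, with step size and rate of order $(\bar\tau+1)^{-1}(\tau+1)^{-1}$, where $\tau$ and $\bar\tau$ bound the maximum and the average staleness. We give a short, self-contained proof by following the profile objective, in which the first block is minimized out. The proof consists of one descent inequality, one error bound, and one weighted sum. Under the same assumptions, it gives the better order $(\tau+1)^{-1}$. It also recovers the printed constants whenever the Lipschitz constant of the gradient is at least one, and at every scale once a missing factor is restored. An example shows that some such proviso is necessary.

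**Keywords:** asynchronous federated learning, block-wise optimization, linear convergence, profile objective, staleness.

## 1 Introduction

When spatial observations are held by several workers, a low-rank Gaussian process lets a server fit a joint model from local summaries. The resulting objective is a sum of local terms and a common term. Some of its parameters can be minimized out in closed form, while the covariance parameters need an iterative method. Shi et al. (2025) proposed an asynchronous algorithm with this block structure, in which the server reuses old summaries instead of waiting for slow workers. Their main theorem, in Section 5 of that paper, states that the basic form of the algorithm converges linearly.

The difficulty is that staleness enters twice. The first block minimizes a stale objective, and stale copies of that minimizer then enter the gradient for the second block. The original proof, which is the only one we know, splits the change in the objective into three terms. It compares minimizers computed at different times and balances the two block gradients by a case analysis. It then solves a recursion that involves maxima over two windows and is cubic in the step size.

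None of these steps is needed if every stale quantity is compared with a single point: the current second block, paired with the exact minimizer over the first. All recent iterates are close to this point, and the gradient there has only one nonzero block. The algorithm thus becomes an inexact gradient method in the second block alone.

This article makes three contributions. First, it gives a short proof of the convergence theorem that uses only textbook facts about smooth, strongly convex functions. Second, the same proof removes the factor $\bar\tau+1$ from the step size and the rate. Third, it identifies and repairs a scaling error in the printed constants.

Section 2 reviews the earlier work on which the proof draws. Section 3 recalls the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix, where Section A.1 contains the entire convergence argument.

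## 2 Background

The proof combines two known techniques, one for block structure and one for delays.

### 2.1 Elimination of a Parameter Block

Minimizing out one block is the idea behind profile likelihood and variable projection (Golub and Pereyra, 1973). An approximate inner minimizer yields an inexact gradient of the reduced function; see van Leeuwen and Aravkin (2016). In federated learning, Mishchenko et al. (2023) combine inner minimization with asynchronous updates, for a block that is private to each worker. Here the eliminated block is shared, and its subproblem mixes information of different ages.

### 2.2 Asynchronous Gradient Methods

Feyzmahdavian and Johansson (2023) distinguish two ways of controlling a delay error. The first bounds it by the maximum of a Lyapunov sequence over a recent window, as in Gürbüzbalaban et al. (2017) and Shi et al. (2025). The second bounds it by a sum of recent squared steps, which cancels against negative terms in the descent inequality.

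We take the second route, with the geometrically weighted summation of Aytekin et al. (2016, Lemma 1). The argument closest to ours is that of Choi et al. (2023, Theorem 1.6), who combine such a summation with polarization and the Polyak–Łojasiewicz inequality for gradient descent with a fixed delay. Polarization is also used by Shi et al. (2025). Rates of order $1/\tau$ are known for the single-block incremental aggregated gradient method (Vanli et al., 2018). What we add is the reduction of the two-block algorithm to this pattern.

## 3 Asynchronous Federated Modeling Algorithm

We write $(x,y)$ for the blocks $(\boldsymbol x_1,\boldsymbol x_2)$ of Shi et al. (2025), and $\nabla_1,\nabla_2$ for the block gradients. Both blocks range over Euclidean spaces. With $J$ workers, and with the normalization used in their proofs, the objective is
$$
f(x,y)=\frac1J\sum_{j=1}^J f_j(x,y)+h(x,y).
$$
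From any $(x_0,y_0)$, the basic asynchronous algorithm with step size $\alpha>0$ computes
$$
x_{t+1}\in\arg\min_x\Big\{\frac1J\sum_{j=1}^J f_j\big(x,y_{t-\tau^{1}_{t,j}}\big)+h(x,y_t)\Big\},
\qquad
y_{t+1}=y_t-\alpha H_t^{-1}G_t, \tag{1}
$$
where
$$
G_t=\frac1J\sum_{j=1}^J\nabla_2 f_j\big(x_{t+1-\tau^{21}_{t,j}},\,y_{t-\tau^{22}_{t,j}}\big)+\nabla_2h(x_{t+1},y_t). \tag{2}
$$
The integers $\tau^1_{t,j},\tau^{21}_{t,j},\tau^{22}_{t,j}\in\{0,\dots,t\}$ measure staleness. The matrix $H_t$ is the corresponding stale Hessian in $y$, with each eigenvalue $\lambda$ replaced by $\max\{|\lambda|,\underline\lambda\}$ for a threshold $\underline\lambda>0$. We use only that $H_t$ is symmetric and that, for some constant $\overline\lambda$,
$$
\underline\lambda I\preceq H_t\preceq\overline\lambda I. \tag{3}
$$

This is the iteration analyzed in the original proof. Remark 5 treats two other readings of its description.

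## 4 Theoretical Analysis

The assumptions are those of the original theorem. In particular, neither $f_j$ nor $h$ needs to be convex.

**Assumption 1 (Smoothness).** The functions $f_j$ and $h$ are twice continuously differentiable, and their gradients have positive Lipschitz constants $L_j$ and $L_h$.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex for some $\mu>0$.

**Assumption 3 (Bounded staleness).** All $\tau^1_{t,j},\tau^{21}_{t,j},\tau^{22}_{t,j}$ are at most an integer $\tau\ge1$.

Put
$$
\bar L=\frac1J\sum_{j=1}^JL_j,\qquad \Lambda=\bar L+L_h,\qquad M=\frac{\bar L\Lambda^2}{\mu^2}.
$$
Let $L$ be the Lipschitz constant of $\nabla f$, so that $\mu\le L\le\Lambda$. In (3), one can always take $\overline\lambda=\max\{\Lambda,\underline\lambda\}$.

With $\hat f=\min f$, the quantity to be bounded is $V_t=f(x_t,y_t)-\hat f$. We follow instead the profile gap $\Phi_t\le V_t$, defined by
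$$
\hat x_t=\arg\min_x f(x,y_t),\qquad \Phi_t=f(\hat x_t,y_t)-\hat f .
$$
We also write
$$
g_t=\nabla_2f(\hat x_t,y_t),\qquad d_t=y_{t+1}-y_t,\qquad \eta=\alpha/\underline\lambda,\qquad c=\eta^{-1}-L .
$$

**Proposition 1 (Descent).** *Under Assumptions 1 and 2, for every $t\ge0$ and every $x$,*
$$
2\big[f(x,y_{t+1})-\hat f\,\big]\le 2\Big(1-\frac{\alpha\mu}{\overline\lambda}\Big)\Phi_t-c\|d_t\|^2+\eta\|G_t-g_t\|^2+L\|x-\hat x_t\|^2 . \tag{4}
$$

For $x=\hat x_t$, the last term vanishes and the left side is at least $2\Phi_{t+1}$. For $x=x_{t+1}$, the left side equals $2V_{t+1}$. Both error terms are controlled by the recent movement of the second block,
$$
D_t=\max\big\{\|y_r-y_t\|:\ \max\{0,t-2\tau\}\le r\le t\big\}.
$$

**Lemma 2 (Staleness error).** *Under Assumptions 1–3, for every $t\ge0$,*
$$
L\|x_{t+1}-\hat x_t\|^2\le MD_t^2,\qquad \|G_t-g_t\|^2\le 6M^2D_t^2 .
$$

When (4) is summed over $t$, the terms $-c\|d_t\|^2$ absorb these errors.

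**Theorem 3 (Linear convergence).** *Under Assumptions 1–3, if $0<\alpha\le\underline\lambda/(L+7\tau M)$, then for all $t\ge0$,*
$$
V_t\le\rho^{\,t}\,V_0,\qquad\text{where }\ \rho=1-\min\Big\{\frac{\alpha\mu}{\overline\lambda},\ \frac1{9\tau}\Big\}.
$$

For the largest admissible step size, both $\alpha$ and $1-\rho$ have order $1/\tau$. The average staleness does not appear because the error $L\|x_{t+1}-\hat x_t\|^2$ is paid only at the final iteration. A recursion for $V_t$ pays it at every iteration.

**Example 1 (The order of the step size is optimal).** Take $J=1$, scalar blocks, $f_1=(x^2+y^2)/2$, $h=0$, and $H_t=1$. Let every staleness at time $t$ equal $t \bmod(\tau+1)$. Then $y_{k(\tau+1)}=[1-\alpha(\tau+1)]^k y_0$, so convergence from $y_0\neq0$ requires $\alpha<2/(\tau+1)$.

We now recover the theorem of Shi et al. (2025) in its original form. Let $\bar\tau>0$ bound the average over workers of each of the three kinds of staleness. With $\kappa=L/\mu$ and $Q=J^{-1}\sum_jL_j^2$, their constants are
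$$
\begin{gathered}
C_0=\mu\min\Big\{\frac{2}{\kappa L(18\kappa^2+1)},\frac1{3\overline\lambda}\Big\},\qquad
C_1=\frac{2Q(Q+L_h^2)}{\mu\underline\lambda^2}\Big[1+\frac{6(2Q+\Lambda^2)}{\mu^2}\Big],\\
C_2=\frac{2(\overline\lambda^{-1}+1)LQ(Q+L_h^2)}{\underline\lambda\mu^2},\qquad
A_0=\min\Big\{\frac{C_0}{C_2+\sqrt{C_0C_1}},\frac{\underline\lambda}{L}\Big\},\qquad
A_1=\frac1{C_0A_0}.
\end{gathered}
$$

**Corollary 4 (Main theorem of Shi et al., 2025).** *Let Assumptions 1–3 hold and let $\underline\lambda\le\mu$. If $L<1$, replace $C_1$ by $C_1/\underline\lambda$. Then, for $0<\beta<1$ and $\alpha=\beta A_0(\bar\tau+1)^{-1}(\tau+1)^{-1}$,*
$$
V_t\le\Big[1-\frac{(1-\beta)\beta}{A_1+8\beta^2}\,(\bar\tau+1)^{-1}(\tau+1)^{-1}\Big]^tV_0\qquad\text{for all }t\ge0. \tag{5}
$$

The replacement restores a factor that the original argument also needs. Step (b) of its Equation (A3) bounds $\|H_t^{-1}G_t\|^2$ using $\underline\lambda^{-1}$, whereas (3) gives $\underline\lambda^{-2}$. One can also arrange $L\ge1$ by multiplying $f_j$, $h$, and $\underline\lambda$ by a common constant, which leaves the iterates unchanged. Without any proviso, the printed statement is false.

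**Example 2 (The printed constants at a small scale).** Take $J=1$, scalar blocks, and
$$
f_1=\tfrac{\epsilon}{2}\cdot177y^2,\qquad h=\tfrac\epsilon2(x^2-176y^2).
$$
Then $f=\frac\epsilon2(x^2+y^2)$, and we may take $\mu=L=\underline\lambda=\overline\lambda=H_t=\epsilon$. Let every staleness at time $t$ equal $\min\{t,1\}$, so that $\tau=\bar\tau=1$. The printed constants satisfy $C_0=2/19$ and $C_1,C_2=O(\epsilon)$. Hence $A_0=1$ for small $\epsilon$, and $\beta=1/2$ gives $\alpha=1/8$. From $(x_0,y_0)=(0,1)$ we obtain $x_1=x_2=0$, $y_1=7/8$, and $y_2=-2$. Thus $V_2=4V_0$, contrary to (5).

**Remark 5 (Other readings of the algorithm).** The following variants, alone or together, are covered in Section A.3.

(a) The staleness may be allowed to exceed $t$, with negative indices read as $0$. The arbitrary starting value $x_0$ can then enter $G_t$. Theorem 3 and Corollary 4 hold unchanged.

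(b) The gradient displayed in Section 5 of Shi et al. (2025) evaluates $h$ at $(x_t,y_t)$. This appears to be a misprint, since their Equation (10), their Hessian, and their proof all use $(x_{t+1},y_t)$. With $\nabla_2h(x_t,y_t)$ in (2), Theorem 3 holds with $M=\Lambda^3/\mu^2$, and (5) holds for any positive $A_0\le\underline\lambda\mu^2/(7\Lambda^3)$.

## 5 Conclusion

Seen through the profile objective, the basic asynchronous algorithm is a preconditioned gradient method whose error is bounded by its own recent steps. This gives a short proof of linear convergence and improves the dependence on staleness from $(\bar\tau+1)(\tau+1)$ to $\tau+1$.

We have not optimized the dependence on the condition number. Nor have we treated the gradient correction, adaptive aggregation, and moving average that Shi et al. (2025) add to the basic algorithm. Quantifying the benefit of these devices is a natural next step.

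## Appendix A

### A.1 Proof of Linear Convergence

We use three textbook inequalities (Nesterov, 2004, Sections 1.2 and 2.1). If $F$ is $\mu$-strongly convex with minimizer $z^*$ and has an $L$-Lipschitz gradient, then
$$
\begin{gathered}
F(z+v)\le F(z)+\langle\nabla F(z),v\rangle+\tfrac L2\|v\|^2,\\
2\mu\,[F(z)-F(z^*)]\le\|\nabla F(z)\|^2,\qquad \mu\|z-z^*\|\le\|\nabla F(z)\| .
\end{gathered}
$$
For a positive definite matrix $A$, we write $\|v\|_A^2=v^\top Av$.

**Proof of Proposition 1.** Since $\nabla f(\hat x_t,y_t)=(0,g_t)$, the first two inequalities give
$$
f(x,y_{t+1})-\hat f\le\Phi_t+\langle g_t,d_t\rangle+\tfrac L2\big(\|d_t\|^2+\|x-\hat x_t\|^2\big),\qquad 2\mu\Phi_t\le\|g_t\|^2 .
$$
Since $d_t=-\alpha H_t^{-1}G_t$, polarization and (3) give
$$
\begin{aligned}
2\langle g_t,d_t\rangle&=\alpha\|G_t-g_t\|^2_{H_t^{-1}}-\alpha\|g_t\|^2_{H_t^{-1}}-\alpha^{-1}\|d_t\|^2_{H_t}\\
&\le\eta\|G_t-g_t\|^2-\frac{2\alpha\mu}{\overline\lambda}\,\Phi_t-\eta^{-1}\|d_t\|^2 .
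\end{aligned}
$$
Substitution yields (4). ∎

**Proof of Lemma 2.** Let $\max\{0,t-\tau\}\le s\le t$. By (1),
$$
\frac1J\sum_{j=1}^J\nabla_1f_j\big(x_{s+1},y_{s-\tau^1_{s,j}}\big)+\nabla_1h(x_{s+1},y_s)=0 .
$$
Every second argument here is within $D_t$ of $y_t$. Subtracting this identity from $\nabla_1f(x_{s+1},y_t)$, and using the strong convexity of $f(\cdot,y_t)$, we get
$$
\mu\|x_{s+1}-\hat x_t\|\le\|\nabla_1f(x_{s+1},y_t)\|\le\bar LD_t+L_h\|y_s-y_t\|\le\Lambda D_t . \tag{A1}
$$
For $s=t$, this gives $\|x_{t+1}-\hat x_t\|\le\bar LD_t/\mu$. The first claim follows because $L\bar L\le\Lambda^2$.

By (A1) and $\mu\le\Lambda$, each $f_j$ in (2) is evaluated within distance $\sqrt2\,\Lambda D_t/\mu$ of $(\hat x_t,y_t)$. Hence
$$
\|G_t-g_t\|\le\bar L\,\frac{\sqrt2\,\Lambda D_t}{\mu}+L_h\,\frac{\bar LD_t}{\mu}\le(1+\sqrt2)MD_t ,
$$
and $(1+\sqrt2)^2<6$. ∎

**Proof of Theorem 3.** The step size condition says that $M\le c/(7\tau)$. Also, $\eta c\le1$. Fix $T\ge0$ and put $S=\sum_{t=0}^T\rho^{T-t}\|d_t\|^2$.

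Apply (4) with $x=\hat x_t$ for $t<T$, and with $x=x_{T+1}$ for $t=T$. Chaining these inequalities and using Lemma 2, we obtain
$$
2V_{T+1}\le2\rho^{T+1}\Phi_0-cS+\frac{6c}{49\tau^2}\sum_{t=0}^T\rho^{T-t}D_t^2+\frac{c}{7\tau}D_T^2 . \tag{A2}
$$
Set $d_s=0$ for $s<0$. The Cauchy–Schwarz inequality gives $D_t^2\le2\tau\sum_{s=t-2\tau}^{t-1}\|d_s\|^2$, and Bernoulli's inequality gives $\rho^{2\tau}\ge7/9$. Therefore
$$
\rho^{T-t}D_t^2\le\frac{18\tau}{7}\sum_{s=t-2\tau}^{t-1}\rho^{T-s}\|d_s\|^2 . \tag{A3}
$$
Each index $s$ lies in at most $2\tau$ of these windows. The last two terms of (A2) thus total at most
$$
\Big(\frac{6c}{49\tau^2}\cdot2\tau+\frac c{7\tau}\Big)\frac{18\tau}7\,S=\frac{342}{343}\,cS\le cS .
$$
Hence $V_{T+1}\le\rho^{T+1}\Phi_0\le\rho^{T+1}V_0$. ∎

### A.2 Recovery of the Original Constants

**Proof of Corollary 4.** We have $Q\ge\bar L^2$ and $Q+L_h^2\ge\Lambda^2/2$, so the printed constants satisfy
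$$
C_0\le\frac{\mu}{9L},\qquad C_1\ge\frac{6\mu M^2}{\underline\lambda^2},\qquad \frac{C_1}{C_0}\ge\frac{54LM^2}{\underline\lambda^2}.
$$
If $L\ge1$, then $C_1/C_0\ge(7M/\underline\lambda)^2$. The same holds after replacing $C_1$ by $C_1/\underline\lambda$, because $\underline\lambda\le\mu\le L$. Since $A_0\le\sqrt{C_0/C_1}$, in both cases
$$
A_0\le\frac{\underline\lambda}{\max\{L,7M\}}\le1 . \tag{A4}
$$
Thus $\alpha\le A_0/(\tau+1)\le\underline\lambda/(L+7\tau M)$, and Theorem 3 applies. Finally, $C_0\le\min\{\mu/\overline\lambda,1/9\}$ and $\alpha\le1/\tau$, so
$$
1-\rho\ \ge\ C_0\alpha=\frac{\beta}{A_1(\bar\tau+1)(\tau+1)}\ \ge\ \frac{(1-\beta)\beta}{(A_1+8\beta^2)(\bar\tau+1)(\tau+1)} .
$$
This proves (5). ∎

### A.3 The Variants in Remark 5

Let $\ell=\Lambda$ if variant (b) is used, and $\ell=\bar L$ otherwise. Then $M=\ell\Lambda^2/\mu^2$ and $\ell^2\le\mu M$. Proposition 1 holds for any vector $G_t$, and the first bound of Lemma 2 is unaffected.

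Note that $x_1=\hat x_0$. Let $G_t'$ be $G_t$ with every $x_s$, $s\le0$, replaced by $x_1$. The proof of Lemma 2 gives $\|G'_t-g_t\|^2\le6M^2D_t^2$. Under (b), one treats $h$ like the $f_j$ in that proof, which yields $\|G_t'-g_t\|\le\sqrt2\,\Lambda^2D_t/\mu\le\sqrt2\,MD_t$.

For $t\ge\tau$, we have $G_t=G'_t$. For $t<\tau$, strong convexity gives
$$
\|G_t-G_t'\|^2\le\ell^2\|x_0-\hat x_0\|^2\le2M(V_0-\Phi_0),
$$
and therefore
$$
\|G_t-g_t\|^2\le6M^2\cdot2D_t^2+4M(V_0-\Phi_0).
$$
At these times fewer than $\tau$ steps have been taken, so (A3) holds with $2D_t^2$ in place of $D_t^2$. The only new contribution to the bound on $2V_{T+1}$ is then at most
$$
4\eta M(V_0-\Phi_0)\sum_{t=0}^{\tau-1}\rho^{T-t}\le\frac47\cdot\frac97\,\rho^{T+1}(V_0-\Phi_0)\le2\rho^{T+1}(V_0-\Phi_0),
$$
where we used $\eta\tau M\le1/7$. Hence $V_{T+1}\le\rho^{T+1}V_0$. In both variants $A_0$ satisfies (A4), so (5) follows as in Section A.2. ∎
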